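# Almost sure limits of stochastic composite objective mirror descent: when jumps of the regularizer count for half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic composite objective mirror descent (SCOMID) can be run with discontinuous regularizers such as the matrix rank. We ask which objective it then minimizes in the long run. For Gaussian gradient noise matched to the mirror map, we determine the almost sure occupation frequencies of the iterates, on the exponential scale, as the stepsize tends to zero. The weakly convex part of the regularizer counts in full, but its jumps count for exactly half. This holds for every smooth, strongly convex mirror map and for penalties that include rank, group sparsity and the number of change points. For general penalties $\|Dx\|_0$ and the Euclidean mirror map, we give a finite condition on $D$ that is necessary and sufficient for this law, and a $6\times2$ matrix that violates it.

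**Keywords** SCOMID · Discontinuous regularizer · Almost sure convergence · Invariant measure · Large deviations

## 1 Introduction

We study the composite problem

$$\min_{x\in X}\{\Phi(x)=F(x)+R(x)\},\qquad R=r+\lambda N. \tag{1}$$

Here $X\subset\mathbb R^d$ is compact and convex, $F$ is smooth, $r$ is weakly convex and $\lambda>0$. The function $N:X\to\{0,\dots,m\}$ is a lower semicontinuous measure of complexity, such as the rank. SCOMID with a fixed stepsize $\eta$ is the iteration

$$x_{t+1}\in\arg\min_{x\in X}\{\eta\langle g_t,x\rangle+\eta R(x)+B_\psi(x,x_t)\}, \tag{2}$$

where $B_\psi$ is the Bregman distance of a $\mu$-strongly convex function $\psi\in C^3(\mathbb R^d)$. We use the unbiased gradient estimates

$$g_t=\nabla F(x_t)-H(x_t)^{1/2}\zeta_t,\qquad H=\nabla^2\psi,\qquad \zeta_t\ \text{i.i.d. }\mathcal N(0,\sigma^2I),\quad\sigma>0. \tag{3}$$

For $\psi=\|\cdot\|^2/2$, this is proximal stochastic gradient descent with isotropic noise.

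Liang, Xu, Zhang and Mandic [9] analyse SCOMID without convexity or continuity of $R$. They bound a generalized projected gradient and show that $\Phi(x_t)$ converges almost surely for summable stepsizes. These results do not say which points the method prefers. For a discontinuous $R$, stationarity says little either. If $R=\lambda\|\cdot\|_0$, a minimizer of $F$ on any coordinate subspace is a local minimizer of $\Phi$, whatever the value of $\lambda$. This leads to our question: *does SCOMID minimize the objective it is given?*

The closest work is that of Azizian, Iutzeler, Malick and Mertikopoulos [1], who use Freidlin–Wentzell theory [6] to find the long-run distribution of stochastic gradient descent on smooth objectives. They allow more general noise than (3). For isotropic Gaussian noise, the distribution concentrates on the global minimizers, as in annealing [7]. For locally Lipschitz objectives, convergence to critical points is proved in [2, 4]. The proximal Langevin algorithm with weakly convex regularizers is studied in [11]. Discontinuous regularizers are allowed in [12], which proves stationarity bounds using large batches.

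**Table 1** Regularizers and conclusions in related work

| Reference | Nonsmooth term | Geometry | Conclusion |
|---|---|---|---|
| [9] | may be discontinuous | Bregman | residual bound, convergence of values |
| [12] | may be discontinuous | Euclidean | stationarity |
| [2, 4] | locally Lipschitz | Euclidean | stationarity |
| [11] | weakly convex | Euclidean | sampling at fixed temperature |
| [1] | none | Euclidean | exact occupation exponents |
| This paper | discontinuous | Bregman | exact occupation exponents |

Our answer involves the function

$$W=F+r+\tfrac{\lambda}{2}N. \tag{4}$$

The contributions are as follows.

- Under a condition on the jumps of $N$, SCOMID almost surely spends a fraction $\exp\{-\frac{2}{\sigma^2\eta}(\inf_AW-\min W+o(1))\}$ of its time in an open set $A$ (Theorem 1). It therefore selects the minimizers of $W$ rather than those of $\Phi$. No separability of $N$ or $\psi$ is needed, and $F$ may be non-convex.
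- Doubling $\lambda$ while leaving $r$ unchanged corrects the method. With a slow stagewise schedule, the values at the ends of the stages converge almost surely to the global minimum of $\Phi$ (Corollary 1).
- The factor $1/2$ is not universal. For $N=\|D\cdot\|_0$ in Euclidean geometry, we characterize the matrices $D$ for which it is correct (Theorem 2).

## 2 Preliminaries

### 2.1 Notations

- $U=F+r$, $W^*=\min_XW$ and $\beta=2/(\sigma^2\eta)$. The number $G$ is a Lipschitz constant of $r$ on $X$.
- $M_k=\{N=k\}$ and $X_k=\{N\le k\}$. The function $\varphi_k$ equals $U$ on $X_k$ and $+\infty$ elsewhere. Near a point of $M_k$, the sets $M_k$ and $X_k$ coincide.
- $\hat\partial$, $\partial$ and $\partial^\infty$ are the Fréchet, limiting and horizon subdifferentials. The stationary set is $\Sigma=\{x:0\in\hat\partial\varphi_{N(x)}(x)\}$. It contains every local minimizer of $W$.
- We write (2) as $x_{t+1}=P_\eta(v_t)$, where $v_t=\nabla\psi(x_t)-\eta g_t$ and $P_\eta(v)$ is any Borel selection of $\arg\min_X\{\eta R+\psi-\langle v,\cdot\rangle\}$.
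- Positive constants $c,C$ do not depend on $\eta$, and $o(\cdot)$ refers to $\eta\to0$.

### 2.2 Convergence criterion

For $\eta\le1$, the conditional density of $v_t$ is at least $e^{-C/\eta^2}$ on the unit ball, whatever $x_t$ is. By Doeblin's theorem and the ergodic theorem [10, Chs. 16–17], the chain has a unique invariant law $\pi_\eta$. Moreover, for every starting point and every bounded Borel function $h$,

$$\|\mathrm{Law}(x_n)-\pi_\eta\|_{TV}\le(1-e^{-C/\eta^2})^n,\qquad \frac1n\sum_{t<n}h(x_t)\to\int h\,d\pi_\eta\quad\text{a.s.} \tag{5}$$

Thus $\pi_\eta(A)$ is the almost sure fraction of time spent in $A$.

**Definition 1** The *half-price law* holds if

$$\lim_{\eta\to0}\beta^{-1}\log\pi_\eta(A)=-\Big(\inf_AW-W^*\Big) \tag{6}$$

for every $A\subset X$ such that each $A\cap M_k$ is relatively open in $M_k$.

Such sets include the open sets, the sets $M_k$ and the sets $\{W>W^*+\epsilon\}$.

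### 2.3 Definitions and lemmas

**Definition 2** The function $N$ is *regular* if the following conditions hold.

(i) Each $X_k$ is prox-regular at each $x\in M_k$. That is, $\langle\nu,q-p\rangle\le C\|\nu\|\|q-p\|^2$ for $p,q\in X_k$ near $x$ and all limiting normals $\nu$ to $X_k$ at $p$.

(ii) For $x\in X$ and $\epsilon>0$, every $y\in X$ close enough to $x$ can be reached from $x$ by a path in $X$ of length at most $\epsilon$ along which $N$ is nondecreasing.

It has *simple jumps* if these paths can be chosen with one further property. Whenever $N$ jumps from $j=N(p)$ to $k$ at a point $p$ of the path, $N$ takes no value in $(j,k)$ in some neighbourhood of $p$.

Jumps of size one are always simple.

**Example 1** (Rank and group sparsity) Let $X$ be a Frobenius ball centred at $0$ and let $N$ be the rank. Each $M_k$ is a smooth manifold, possibly with boundary, which gives (i). For $y$ near $x$, shrink the surplus singular values of $y$ to zero one at a time, and then move to $x$ within $M_{N(x)}$. The reversed path gives (ii) with unit jumps. Shrinking blocks instead treats the number of nonzero blocks of a vector.

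**Example 2** (Analysis sparsity) Let $N(x)=\|Dx\|_0$. A *flat* is an intersection of kernels of rows of $D$, the whole space included. A point is *generic* in the smallest flat containing it. Suppose that

$$\text{every flat that meets }X\text{ meets the interior of }X. \tag{7}$$

Near a point of $M_k$, the set $X_k$ is convex, so (i) holds.

For (ii), let $x$ be generic in $S_0$ and take $o\in S_0\cap\operatorname{int}X$. Move $x$ and $y$ a small fixed fraction of the way to $o$, obtaining $x'$ and $y'$. This does not change $N$. If $y$ is close enough to $x$, then $y'$ lies in a ball around $x'$ inside $\operatorname{int}X$ that meets only flats containing $S_0$.

Starting from $y'$, move orthogonally to the nearest flat that contains $S_0$ and has codimension one in the current flat. The endpoint is generic in the new flat, because a sphere has only one tangent hyperplane at each point. Repeat until $S_0$ is reached, and then move straight to $x'$. The distance to $x'$ never increases, so each leg has length at most $\|y'-x'\|$. Reversing the path proves (ii).

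Each jump of the reversed path begins a leg

$$[p,p+s_1e],\qquad p\in\operatorname{int}X\text{ generic in }S,\quad e\in S'\cap S^\perp,\quad\|e\|=1, \tag{8}$$

where $S\subset S'$ are flats with $\dim S'=\dim S+1$. If the rows of $D$ are independent, as for change points, all jumps have size one.

**Lemma 1** ([3], Proposition 4, Lemma 8 and the proof of Corollary 9) *Let $\varphi$ be lower semicontinuous and definable in an o-minimal structure, with compact domain. The domain has a finite partition into $C^1$ manifolds $Z$, called strata, on each of which $\varphi$ is $C^1$. For $x\in Z$,*

$$\operatorname{Proj}_{T_xZ}\partial\varphi(x)\subset\{\nabla_Z\varphi(x)\},\qquad \operatorname{Proj}_{T_xZ}\partial^\infty\varphi(x)=\{0\}.$$

*Only finitely many real numbers are limits of $\varphi(x_i)$ along sequences $x_i\in Z$ with $\nabla_Z\varphi(x_i)\to0$.*

**Lemma 2** ([5], Lemma 4.1.23) *Given probability measures on a compact metric space and speeds $\beta\to\infty$, some subsequence satisfies a large deviation principle with a lower semicontinuous rate function.*

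**Lemma 3** *Let $p\in X$, $x'=P_\eta(v)$ and $\|v-\nabla\psi(p)\|\le K\eta$. Then*

$$\lambda\big(N(x')-N(p)\big)+B_\psi(x',p)/\eta\le(K+G)\|x'-p\|. \tag{9}$$

*For fixed $K$ and small $\eta$, one of the following holds:*

*(a) $N(x')=N(p)$ and $\|x'-p\|\le2(K+G)\eta/\mu$;*

*(b) $N(x')<N(p)$, $\|x'-p\|\le C\sqrt\eta$ and $B_\psi(x',p)\le\eta\lambda(N(p)-N(x'))+C\eta^{3/2}$.*

**Proof** Comparing $x'$ with $p$ in the definition of $P_\eta$ gives (9). Since $B_\psi(x',p)\ge\mu\|x'-p\|^2/2$, we get $\lambda(N(x')-N(p))\le\eta(K+G)^2/(2\mu)<\lambda$. Hence $N(x')\le N(p)$, and the bounds in both cases follow from (9). ∎

Taking $p=x_t$ in (9) also shows that a step of length at least $\delta$ has probability at most $e^{-c/\eta^2}$, for fixed $\delta>0$ and small $\eta$.

With $k=N(x_{t+1})$, the point $x_{t+1}$ minimizes $\eta r+\psi-\langle v_t,\cdot\rangle$ over $X_k$. Consequently, for some $u_{t+1}\in\hat\partial\varphi_k(x_{t+1})$,

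$$\nabla\psi(x_{t+1})-\nabla\psi(x_t)=\eta\big[H(x_t)^{1/2}\zeta_t-u_{t+1}+\nabla F(x_{t+1})-\nabla F(x_t)\big]. \tag{10}$$

## 3 Almost sure long-run analysis

**Assumption 1** In (1)–(3):

(a) $F$ is $L$-smooth and $r$ is finite and weakly convex on $\mathbb R^d$;

(b) $X$, $F$, $r$ and $N$ are definable in a common o-minimal structure;

(c) $N$ is regular.

**Remark 1** Condition (b) covers semialgebraic data and the logistic loss. Unbounded noise is essential to the question. If the noise is bounded and $\eta$ is small, Lemma 3 shows that $N(x_t)$ can never increase.

**Theorem 1** *If Assumption 1 holds and $N$ has simple jumps, then the half-price law holds.*

**Remark 2** For $N\equiv0$ we have $W=\Phi$. Thus the discrepancy is caused by the jumps, and not by the mirror map, the constraint or the kinks of $r$.

We first bound transition probabilities from below, then from above, and finally balance the two bounds. The quasi-potential and the use of reversed descent curves come from [6]. Organizing the argument by wells of increasing height is familiar from annealing [8].

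### 3.1 Lower bounds on transitions

Write $x\simeq p$ if $N(x)=N(p)$ and $\|x-p\|\le2(1+G)\eta/\mu$. A passage between two sets *has cost $q$* if, for some $T$ and all small $\eta$, it is completed within $T/\eta$ steps with probability at least $e^{-\beta q}$, uniformly over the starting set. Let $Q(x,y)\ge0$ be the infimum of the costs of passing from $\{\cdot\simeq x\}$ to $\{\cdot\simeq y\}$. By the strong Markov property, costs add and $Q$ satisfies the triangle inequality.

Step $t$ *aims at* $p$ if $\|v_t-\nabla\psi(p)\|\le\eta$. By (3), this has conditional probability at least

$$c\exp\Big\{-\frac1{2\sigma^2}\Big(\eta^{-1}\big\|H(x_t)^{-1/2}(\nabla\psi(p)-\nabla\psi(x_t))\big\|+C\Big)^2\Big\}.$$

If $\|p-x_t\|=O(\eta)$, this is bounded below by a positive constant. If $x_t\simeq q$ and $\|p-q\|=O(\sqrt\eta)$, Taylor expansion gives the lower bound

$$\exp\{-\beta\,(B_\psi(q,p)/(2\eta)+o(1))\}. \tag{11}$$

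For a fixed $\epsilon>0$, call $p$ *safe* if

$$B_\psi(q,p)\ge\eta\lambda(N(p)-N(q))+\epsilon\eta\quad\text{whenever }q\in X,\ N(q)<N(p).$$

For small $\eta$, aiming at a safe point $p$ gives $x_{t+1}\simeq p$, since Lemma 3(b) is excluded. A path of safe points of length at most $\ell$ can therefore be *followed* by aiming at points $\eta$ apart. This has cost $C_1\ell$, where $C_1$ depends only on the problem data. All points of a fixed compact subset of $M_k$ are safe for small $\eta$.

**Lemma 4** *(a) For $x\in X$ and $\epsilon>0$, the passage from some neighbourhood of $x$ to $\{\cdot\simeq x\}$ has cost $\epsilon$. In particular, $Q(y,x)\to0$ as $y\to x$.*

*(b) If $N$ has simple jumps, then*

$$\limsup_{y\to x}\,[Q(x,y)+W(x)-W(y)]\le0\qquad\text{for every }x\in X. \tag{12}$$

**Proof** (a) Take a short path from $x_0$ to $x$ along which $N$ is nonincreasing, and aim at successive points $p_t$ on it, $\eta$ apart. Lemma 3 gives $N(x_t)\le N(p_t)\le N(x_0)$. As long as $N(x_t)=N(x_0)$, we thus have $x_t\simeq p_t$, and the next aim has probability bounded below.

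Either the chain arrives at $\{\cdot\simeq x\}$, or $N$ drops at a state within $C\sqrt\eta$ of the path. In the second case, restart with a new path. There are at most $m$ restarts. Given $\epsilon'>0$, choose radii $\delta_0<\dots<\delta_{m+1}$ backwards so that points within $\delta_i$ of $x$ have paths shorter than $\min\{\delta_{i+1}/2,\epsilon'\}$. From within $\delta_0$ of $x$, the total cost is at most $C(m+1)\epsilon'$.

(b) Let $\gamma$ be a path from $x$ to $y$ with simple jumps, parametrized by arclength. The function $N\circ\gamma$ is left-continuous. Its first constant piece is compact and can be followed. Consider a later piece, on which $p=\gamma(s_0)$, $N(p)=j$ and $N\circ\gamma=k>j$ on $(s_0,s_1]$. The function

$$b(s)=\min_{q\in X_{k-1}}B_\psi(q,\gamma(s))$$

is continuous, vanishes at $s_0$ and is positive on $(s_0,s_1]$. Let $s_\eta$ be the last $s\le s_1$ with $b(s)=(\lambda(k-j)+\epsilon)\eta$, and let $q_\eta$ attain this minimum. Then $s_\eta\to s_0$ and $q_\eta\to p$. Since the jump is simple, $N(q_\eta)=j$ for small $\eta$.

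By Definition 2(ii), a path of length $o(1)$ joins $p$ to $q_\eta$ inside a fixed compact subset of $M_j$. Follow it. The points $\gamma(s)$ with $s_\eta\le s\le s_1$ are safe. For competitors of level at least $j$, this follows from the choice of $s_\eta$. The remaining competitors lie in $X_{j-1}$, at a positive distance from $\gamma([s_0,s_1])$.

Now aim at $\gamma(s_\eta)$ and follow the rest of the piece. By (11), letting $\epsilon\to0$,

$$Q(\gamma(s_0),\gamma(s_1))\le\tfrac\lambda2(k-j)+C_1(s_1-s_0).$$

Summing over the pieces and using the continuity of $U$ proves (12). ∎

The subdifferential sum rule, weak convexity of $U$ and Definition 2(i) give the following inequality. For each compact $\mathcal K\subset M_k$, there is $C$ such that

$$U(q)\ge U(p)+\langle u,q-p\rangle-C(1+\|u\|)\|q-p\|^2 \tag{13}$$

for all $p\in\mathcal K$, $q\in X_k$ and $u\in\hat\partial\varphi_k(p)$.

**Lemma 5** *Let $z:[0,T]\to M_k$ be Lipschitz. Let $u$ be bounded and measurable, with $u(s)\in\hat\partial\varphi_k(z(s))$ a.e. Put $a=H(z)^{1/2}\dot z+H(z)^{-1/2}u$. Then*

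$$Q(z(0),z(T))\le\frac14\int_0^T\|a\|^2ds.$$

**Proof** Let $n=\lfloor T/\eta\rfloor$, $z_t=z(t\eta)$ and $e_t=x_t-z_t$, with $x_0\simeq z_0$. Let $a_t$ be the mean of $a$ on $[t\eta,(t+1)\eta]$. Define a law $\tilde{\mathbb P}$ by $\zeta_t=a_t+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2I)$ vectors conditioned on $\|\xi_t\|\le K$. Let $p_K$ be the probability of this conditioning event.

Take $\delta$ so small that all points of $X_k$ within $2\delta$ of the curve lie in $M_k$. Let $\tau$ be the first time at which $\|e_t\|\ge\delta$. For $t<\tau\wedge n$, Lemma 3 with $p=x_t$ gives $N(x_{t+1})=k$ and $\|x_{t+1}-x_t\|\le C\eta$. Hence $\|u_{t+1}\|\le C$ in (10).

Put $\Delta_t=B_\psi(z_t,x_t)$. Then

$$\begin{aligned}\Delta_{t+1}-\Delta_t&\le\langle\nabla\psi(x_{t+1})-\nabla\psi(x_t)-H(z_t)(z_{t+1}-z_t),e_t\rangle+C\eta(\|e_t\|^2+\eta)\\&\le\eta\langle H(x_t)^{1/2}\xi_t,e_t\rangle-\int_{t\eta}^{(t+1)\eta}\langle u_{t+1}-u(s),e_t\rangle ds+C\eta(\|e_t\|^2+\eta)\\&\le\eta\langle H(x_t)^{1/2}\xi_t,e_t\rangle+C\eta(\Delta_t+\eta).\end{aligned}$$

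The first line uses the three-point identity twice. The second uses (10) and the definition of $a$. The third adds (13) at $x_{t+1}$ and at $z(s)$, whose difference is $e_t+O(\eta)$. Gronwall's inequality gives $\tilde{\mathbb E}\Delta_{n\wedge\tau}\le C\eta$, so $\tilde{\mathbb P}(\tau>n)\to1$.

On the support of $\tilde{\mathbb P}$, the ratio of the original density to the new one is

$$p_K^{\,n}\exp\Big\{-\frac1{2\sigma^2}\sum_{t<n}\big(\|a_t\|^2+2\langle a_t,\xi_t\rangle\big)\Big\}.$$

The sum $\sum\langle a_t,\xi_t\rangle$ is centred with variance $O(1/\eta)$, so it is $o(\beta)$ in probability. It follows that

$$\mathbb P(\tau>n)\ge\exp\Big\{-\beta\Big(\tfrac14\int_0^T\|a\|^2+\tfrac12\sigma^2T|\log p_K|+o(1)\Big)\Big\}.$$

Take $K$ large and $\delta$ small, and finish the passage with Lemma 4(a). ∎

Apply Lemma 1 to each $\varphi_k$, and shift its exceptional values by $\lambda k/2$. Let $\mathcal C$ be the resulting finite set. The projection formula gives $W(\Sigma)\subset\mathcal C$.

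**Lemma 6** *(a) $\Sigma$ is a finite union of sets on each of which $W$ is constant and $Q$ vanishes.*

*(b) Suppose that (12) holds. For each $y\in X$, the component of $\{W\le W(y)\}$ containing $y$ contains a point $x\in\Sigma$ with*

$$Q(y,x)=0,\qquad Q(x,y)\le W(y)-W(x). \tag{14}$$

**Proof** (a) The definable set $\Sigma\cap M_k$ has finitely many components, each connected by rectifiable arcs. On each component, $W$ is continuous with values in $\mathcal C$, so it is constant. Traversing an arc at speed $\epsilon$ and applying Lemma 5 with $u=0$ gives $Q=O(\epsilon)$.

(b) First let $y\in M_k\setminus\Sigma$, and run (2) from $y$ with $\zeta_t=0$. By Lemma 3, for a short fixed time $T$ the iterates stay in a compact subset of $M_k$, with steps $O(\eta)$ and bounded $u_t$. Along a subsequence, the interpolated iterates converge uniformly to a Lipschitz curve $z$, and the step functions $u_{t+1}$ converge weakly to a bounded $u$.

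By (10), $H(z)\dot z=-u$. Passing to the limit in (13) for a countable dense set of $q$ shows that $u(s)\in\hat\partial\varphi_k(z(s))$ a.e. Testing with $q=z(s\pm h)$ and letting $h\to0$ gives

$$(U\circ z)'=\langle u,\dot z\rangle=-\|H(z)^{1/2}\dot z\|^2\quad\text{a.e.}$$

Since $y\notin\Sigma$, the curve is not constant, and $W(z(T))<W(y)$. Lemma 5 applies to $z$ with $a=0$. It applies to the reversed curve with $\|a\|=2\|H^{1/2}\dot z\|$. Thus $x=z(T)$ satisfies (14).

For general $y$, consider the points $x$ of the stated component that satisfy (14). This set contains $y$. It is closed by Lemma 4(a), (12) and the triangle inequality. A minimizer of $W$ on it lies in $\Sigma$, since otherwise the preceding construction would give a lower element. ∎

### 3.2 An upper bound on transitions

By Lemma 1, there is a continuous function $\chi:\mathbb R\to[0,1]$, positive outside $\mathcal C$, such that

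$$\chi(U(x)+\lambda k/2)\le\|\nabla_ZU(x)\|^2/\max_X\|H\| \tag{15}$$

for every stratum $Z$ of $\varphi_k$ and every $x\in Z$. The next proof uses strata to obtain a chain rule along limit curves, as in [4].

**Lemma 7** *Fix $\theta\in(0,1)$ and $T>0$, and put*

$$Y_n=\theta\big(W(x_n)-W(x_0)\big)+\theta(1-\theta)\eta\sum_{t=1}^n\chi(W(x_t)).$$

*Then $\mathbb Ee^{\beta Y_n}\le e^{o(\beta)}$, uniformly in $x_0\in X$ and $n\le T/\eta$.*

**Proof** The variable $Y_n$ is uniformly bounded. By a chi-square tail bound, the event $\eta\sum_{t<n}\|\zeta_t\|^2>K$ contributes at most $1$ when $K$ is large. We work on its complement.

Write $d_t=x_{t+1}-x_t$. Comparing $x_{t+1}$ with $x_t$, as in [9, Lemma 4], gives

$$\Phi(x_{t+1})-\Phi(x_t)\le\langle\zeta_t,H(x_t)^{1/2}d_t\rangle-B_\psi(x_{t+1},x_t)/\eta+\tfrac L2\|d_t\|^2.$$

Summation and Young's inequality yield $\sum\|d_t\|^2\le C\eta$. Therefore $B_\psi(x_{t+1},x_t)=\frac12\|H(x_t)^{1/2}d_t\|^2+O(\eta^{3/2})$, and

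$$\lambda\big(N(x_{t+1})-N(x_t)\big)\le\tfrac\eta2\|\zeta_t\|^2+C\sqrt\eta. \tag{16}$$

In particular, for small $\eta$ the set $J$ of steps at which $N$ increases has at most $K/\lambda$ elements.

We claim that for each $\epsilon>0$ there is a finite family $\mathcal A$ of continuous functions $[0,T]\to\mathbb R^d$ such that, for small $\eta$, every trajectory under consideration satisfies

$$Y_n\le\epsilon+\max_{a\in\mathcal A}\eta\sum_{t<n,\ t\notin J}\big(\langle a(t\eta),\zeta_t\rangle-\|a(t\eta)\|^2\big)+\frac{\theta\eta}4\sum_{t\in J}\|\zeta_t\|^2. \tag{17}$$

Suppose not. Fix a sequence of continuous functions dense in $L^2$, and choose trajectories with $\eta_i\to0$ that violate (17) for the family of its first $i$ members. Pass to a subsequence along which:

- $n\eta\to T'$, and the interpolated iterates converge uniformly to an absolutely continuous curve $x(s)$;
- the step functions $\zeta^i$ and $u^i$ formed from $\zeta_t$ and $u_{t+1}$ converge weakly in $L^2$ to $\zeta$ and $u$;
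- the step functions $N(x_{t+1})$, which have boundedly many jumps, converge pointwise to $k(s)$.

The $L^2$ bound on $u^i$ comes from (10), which also gives $H(x)\dot x=H(x)^{1/2}\zeta-u$.

Let $Z$ be the stratum of $\varphi_{k(s)}$ containing $x(s)$, and let $\Pi_s$ project onto its tangent space there. The two projection formulas of Lemma 1 show that

$$\frac{\|\Pi_su^i(s)-\nabla_ZU(x(s))\|}{1+\|u^i(s)\|}\to0.$$

This ratio is uniformly bounded. Dominated convergence and the Cauchy–Schwarz inequality show that its numerator tends to zero in $L^1$. Hence $\Pi_su(s)=\nabla_ZU(x(s))$ a.e.

Almost every $s$ is a density point of the times with the same level and stratum. Thus, almost everywhere, $\dot x$ is tangent to $Z$ and $(U\circ x)'=\langle\nabla_ZU,\dot x\rangle$. Let $w$ be the tangent vector with $\Pi_sHw=\nabla_ZU$, and put $a_*=H^{1/2}w$. Then $a_*$ is bounded and

$$(U\circ x)'=\langle w,H\dot x\rangle=\langle a_*,\zeta\rangle-\|a_*\|^2.$$

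By (15), $\chi(U(x)+\lambda k/2)\le\|a_*\|^2$. Together with (16), this gives

$$\limsup_i\Big(Y_n-\frac{\theta\eta}4\sum_{t\in J}\|\zeta_t\|^2\Big)\le\int_0^{T'}\big(\langle\theta a_*,\zeta\rangle-\|\theta a_*\|^2\big)ds.$$

For each fixed continuous $a$, the first sum in (17), with its factor $\eta$, tends to $\int_0^{T'}(\langle a,\zeta\rangle-\|a\|^2)$. Approximating $\theta a_*$ by a member of the dense sequence gives a contradiction. This proves (17).

Since $\beta\eta=2/\sigma^2$, for every fixed vector $a$ we have

$$\mathbb Ee^{\beta\eta(\langle a,\zeta_t\rangle-\|a\|^2)}=1,\qquad\mathbb Ee^{\beta\theta\eta\|\zeta_t\|^2/4}=(1-\theta)^{-d/2}.$$

The number of choices of $(a,J)$ is polynomial in $1/\eta$. Summing over them and letting $\epsilon\to0$ proves the lemma. ∎

### 3.3 The occupation frequencies

Theorem 1 follows from Lemma 4(b) and the next proposition.

**Proposition 1** *Assumption 1 and (12) imply the half-price law.*

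**Proof** Let $\hat X$ be the closure of the graph of $N$. The function $\hat W(x,k)=U(x)+\lambda k/2$ is continuous on $\hat X$, and $\hat W(x,k)\ge W(x)$.

Take any sequence $\eta\to0$. By Lemma 2, along a subsequence the laws of $(x,N(x))$ under $\pi_\eta$ satisfy a large deviation principle with speed $\beta$ and rate $I$. Put

$$\hat f=I-\hat W,\qquad f(x)=\hat f(x,N(x)).$$

It suffices to show that $f$ is constant and $\hat f\ge f$. Since $\min I=0$, the constant is then $-W^*$. The lower large deviation bound at points of the graph over $A$, and the upper bound on its closure, give (6) independently of the subsequence.

*Step 1: three consequences of stationarity.* Start the chain from $\pi_\eta$. By Lemma 4(a), a small neighbourhood $O$ of $x$ satisfies

$$\pi_\eta(O)e^{-\beta(Q(x,y)+\epsilon)}\le(1+T/\eta)\,\pi_\eta\{\cdot\simeq y\}$$

for some $T$. Hence

$$I(y,N(y))\le I(x,k)+Q(x,y)\qquad\text{for }(x,k)\in\hat X. \tag{18}$$

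By Lemma 4(a) and (12), $Q$ is finite in both directions between a point and all nearby points. Since $X$ is connected, $Q$ is finite everywhere, and so is $f$. By (12) and (18), $f$ is upper semicontinuous.

Call a relatively open and closed subset $V$ of $\{W\le\ell\}$ an *$\ell$-well*. By definability, every component of $\{W\le\ell\}$ is one. Put

$$\omega(V,\ell)=\min\{\hat f(x,k):(x,k)\in\hat X,\ x\in V,\ \hat W(x,k)\le\ell\},$$

and let $n=\lfloor T/\eta\rfloor$. Then

$$\mathbb P\big(x_0\in V,\ \max_{t\le n}W(x_t)>w\big)\le e^{-\beta(w+\omega(V,\ell)-o(1))}. \tag{19}$$

Indeed, Lemma 7 bounds the left side by $e^{o(\beta)}\int_Ve^{\theta\beta(W-w)}d\pi_\eta$. Apply the upper large deviation bound to this integral and let $\theta\to1$.

Leaving $V$ without exceeding the level $\ell$ requires a step of length bounded below. This has probability at most $ne^{-c/\eta^2}$, which is negligible in all the estimates below.

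Finally, suppose that $\hat W(y,k)>\ell$ and that $Q(y,x)=0$ for some $x\in V$ with $W(x)<\ell$. For each $\epsilon>0$, every sufficiently large $T$ and all small $\eta$,

$$\mathbb P(x_0\in V,\,x_n\notin V)=\mathbb P(x_0\notin V,\,x_n\in V)\ge e^{-\beta(I(y,k)+\epsilon)}. \tag{20}$$

The equality is stationarity. For the inequality, start near $(y,k)$ and pass to $\{\cdot\simeq x\}$ at arbitrarily small cost. By Lemma 7, the chain then stays in $V$ until time $n$ with probability tending to one.

We now prove the following statement for every $\ell$.

$\mathsf H(\ell)$: on each component $V$ of $\{W\le\ell\}$, the function $f$ is constant and equals $\omega(V,\ell)$.

*Step 2: if $\mathsf H(\ell)$ holds for all $\ell<h$, then $\mathsf H(h)$ holds.* Suppose that $W(x)<\ell<\hat W(x,k)\le h$, and let $V$ be the component of $x$ in $\{W\le\ell\}$. Comparing (19) for $w=\ell$ with (20) for $y=x$ gives $I(x,k)\ge\ell+f(x)$. Letting $\ell\uparrow\hat W(x,k)$, we obtain

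$$\hat f(x,k)\ge f(x)\qquad\text{whenever }\hat W(x,k)\le h. \tag{21}$$

Since $\hat f$ is lower semicontinuous, (21) makes $f$ lower semicontinuous on $\{W\le h\}$. It is therefore continuous there.

The set $f(\Sigma)$ is finite by Lemma 6(a) and (18). If $W(y)<h$, then Lemma 6(b) and $\mathsf H(W(y))$ give $f(y)\in f(\Sigma)$. A point with $W(y)=h$ either lies in $\Sigma$ or is a limit of points with $W<h$. Thus $f$ takes finitely many values on $\{W\le h\}$, and it is constant on components. With (21), this proves $\mathsf H(h)$.

*Step 3: $\mathsf H(h)$ implies $\mathsf H(w)$ for all $w$ slightly above $h$.* Choose $h'>h$ such that $(h,h']\cap\mathcal C=\emptyset$ and distinct components of $\{W\le h\}$ lie in distinct components of $\{W\le h'\}$. This is possible because the sublevel sets are compact.

Let $V'$ be a component of $\{W\le h'\}$. Put $V_\ell=V'\cap\{W\le\ell\}$ and $\omega_\ell=\omega(V_\ell,\ell)$. For $y\in V'$, the point $x$ of Lemma 6(b) has $W(x)\in\mathcal C$, so it lies in $V_h$. Hence $V_h$ is nonempty and is a single component, on which $f=\omega_h$. By (14) and (18),

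$$f\le\omega_h\quad\text{on }V'. \tag{22}$$

Take $h<h_1<\ell<h'$. If $x_0\in V_\ell$ and $x_n\notin V_\ell$, then one of three events occurs.

1. The chain leaves $V'$. By (19), the exponent of this event is at least $h'+\omega_\ell$.
2. The chain visits $V_{h_1}$ and later exceeds the level $\ell$. By stationarity and (19), the exponent is at least $\ell+\omega_{h_1}$.
3. $W(x_t)\in[h_1,h']$ for all $t\le n$. Since $\chi$ is positive on this interval, Lemma 7 makes the exponent arbitrarily large as $T\to\infty$.

Therefore (20) gives

$$I(y,k)\ge\min\{h'+\omega_\ell,\ \ell+\omega_{h_1}\}\qquad\text{if }y\in V',\ \hat W(y,k)>\ell. \tag{23}$$

By compactness and lower semicontinuity, $\omega_{h_1}\to\omega_h$ as $h_1\downarrow h$.

Fix $w\in(h,h')$, and let $(y,k)$ attain $\omega_w$. If $\hat W(y,k)\le h$, then $\omega_w\ge\omega_h$. Otherwise, let $h_1\downarrow h$ and $\ell\uparrow\hat W(y,k)$ in (23). Since $\omega_\ell\ge\omega_w$, we obtain

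$$\omega_w\ge\min\{h'-w+\omega_w,\ \omega_h\}.$$

So $\omega_w\ge\omega_h$ in this case too. With (22), this proves $\mathsf H(w)$.

The statement $\mathsf H(\ell)$ is vacuous for $\ell<W^*$. By Steps 2 and 3, the levels at which it fails cannot have a finite infimum. It thus holds for all $\ell$. Taking $\ell\ge\max\hat W$ completes the proof. ∎

**Corollary 1** *Assume the hypotheses of Theorem 1.*

*(a) If $W$ has a unique minimizer $x^\circ$, then the almost sure limit of $\frac1n\sum_{t<n}\Phi(x_t)$ tends to $\Phi(x^\circ)$ as $\eta\to0$.*

*(b) Run (2) with the regularizer $r+2\lambda N$. In stage $j$, use $\eta=1/j$ for $\lceil e^{j^3}\rceil$ steps, and let $y_j$ be the last iterate. Then $\Phi(y_j)\to\min_X\Phi$ almost surely.*

**Proof** By (6), $\pi_\eta(W>W^*+\epsilon)\le e^{-\beta\epsilon/2}$ for small $\eta$. In (a), $W(x)\to W^*$ forces $x\to x^\circ$ and $N(x)\to N(x^\circ)$, so the claim follows from (5). In (b), the function (4) for the modified regularizer is $\Phi$. By (5), for large $j$,

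$$\mathbb P\big(\Phi(y_j)>\min\Phi+\epsilon\big)\le e^{-\epsilon j/\sigma^2}+\exp(-e^{j^3-Cj^2}).$$

The Borel–Cantelli lemma finishes the proof. ∎

**Remark 3** Part (b) is a consistency statement. We do not claim that its schedule is efficient.

### 3.4 An exact criterion for analysis sparsity

Let $N=\|D\cdot\|_0$. If the rows of $D$ are dependent, the jumps need not be simple. For a flat $S$, let $D_S$ consist of the rows that vanish on $S$, and put $N_S=\|D_S\cdot\|_0$. Call $z\in S^\perp$ *$S$-fixed* if

$$N_S(z)\le N_S(q)+\tfrac12\|q-z\|^2\qquad\text{for all }q.$$

**Definition 3** The matrix $D$ is *tight* if, for every pair of flats $S\subset S'$ with $\dim S'=\dim S+1$, there are $S$-fixed points $z'\in S'\cap S^\perp$ and $z\in S^\perp$ such that

$$N_S(z')-N_S(z)=\tfrac12\|z'-z\|^2>0. \tag{24}$$

This is a finite test. Scaling (24) shows that $z'$ must be a shortest nonzero $S$-fixed point on its line. The point $z$ then minimizes $N_S+\frac12\|\cdot-z'\|^2$, so it is the projection of $z'$ onto a flat.

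**Theorem 2** *Let $\psi=\|\cdot\|^2/2$ and $N=\|D\cdot\|_0$, and fix $\lambda,\sigma>0$. The half-price law holds for all $(X,F,r)$ satisfying Assumption 1(a),(b) and (7) if and only if $D$ is tight. If $D$ is not tight, the law fails for a suitable $X$ already with $F=r=0$.*

**Proof** By Example 2, $N$ is regular.

*Sufficiency.* By Proposition 1, it suffices to prove (12). We prove it for targets with $N(y)\le k$, simultaneously for all $x$, by induction on $k$. For $k=0$ there are no jumps. By Example 2, the induction step reduces to showing that a leg (8) of level at most $k$ satisfies

$$Q(p,p+s_1e)\le\tfrac\lambda2N_S(e)+C_1s_1. \tag{25}$$

Take $z,z'$ as in (24), changing both signs if necessary so that $z'$ is a positive multiple of $e$. Near $p$ we have $N(p+q)=N(p)+N_S(q)$. Fix a small $\rho>0$ and put $s_\eta=\sqrt{(\lambda+\epsilon)\eta}$. Since $z,z'$ are $S$-fixed and $N_S$ is scale invariant, the points $p+sz$ and $p+sz'$ are safe for $s_\eta\le s\le\rho$.

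The point $p+\rho z$ has level less than $k$. By induction, $Q(p,p+\rho z)\le\frac\lambda2N_S(z)+\epsilon$ for small $\rho$. From there, follow the ray inward to $p+s_\eta z$ and aim at $p+s_\eta z'$. By (11) and (24), this step has exponent

$$\frac{s_\eta^2\|z'-z\|^2}{4\eta}=\frac{\lambda+\epsilon}2\big(N_S(z')-N_S(z)\big).$$

Then follow the leg outward. Letting $\rho,\epsilon\to0$ gives (25).

*Necessity.* Suppose that Definition 3 fails for $S\subset S'$. Take $F=r=0$, a generic point $p\in S$, and

$$X=p+\{a+b:\ a\in S,\ b\in S^\perp,\ \|a\|\le\rho,\ \|b\|\le\rho\}.$$

For small $\rho$, condition (7) holds and $N=N(p)+N_S$ on $X$. Let $k$ be the value of $N_S$ on $\Lambda=(S'\cap S^\perp)\setminus\{0\}$. The half-price law would give the set $E=(X\cap S')\setminus S$ the exponent $\lambda k/2$. We show that its exponent is strictly larger.

Let $z_t$ and $w_t$ be the projections of $x_t/\sqrt{\lambda\eta}$ and $\sqrt{\eta/\lambda}\,\zeta_t$ onto $S^\perp$. Then $z_{t+1}$ minimizes $N_S(q)+\frac12\|q-z_t-w_t\|^2$ over the ball of radius $\rho/\sqrt{\lambda\eta}$ in $S^\perp$. Comparison with $q=z_t$ bounds the *slack* of the step:

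$$s_t:=\tfrac12\|w_t\|^2-N_S(z_{t+1})+N_S(z_t)\ge\tfrac12\|z_{t+1}-z_t-w_t\|^2. \tag{26}$$

Consider a trajectory with $z_0=0$ that first enters $\Lambda$ at time $\tau$. Set $z_{-1}=w_{-1}=0$ and $s_{-1}=0$. We claim that there is $\kappa>0$ such that, for small $\eta$, every such trajectory satisfies

$$s_{\tau-2}+s_{\tau-1}\ge\kappa. \tag{27}$$

Otherwise there are trajectories with $\eta\to0$ on which both slacks tend to zero. Write $z=z_{\tau-1}$ and $z'=z_\tau$, and pass to a subsequence on which $N_S(z)=j$ is constant. By (26), $\frac12\|z'-z\|^2\to k-j$, so $j\le k$.

Since $j\le k$ and $z\notin\Lambda$, some row of $D_S$ vanishes at $z$ but not on $\Lambda$. Hence $\|z'\|\le C\|z'-z\|$, and we may assume that $z\to\bar z$ and $z'\to\bar z'$. By (26), the inputs $z_t+w_t$ of the two steps have these same limits. Passing to the limit in the two minimizations gives

$$j\le N_S(q)+\tfrac12\|q-\bar z\|^2,\qquad k\le N_S(q)+\tfrac12\|q-\bar z'\|^2\qquad\text{for all }q.$$

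Together with lower semicontinuity, this shows that $N_S(\bar z)=j$, that $N_S(\bar z')=k$, and that both points are $S$-fixed. Also $\bar z'\ne0$, so $\bar z'\ne\bar z$. These points satisfy (24), a contradiction. This proves (27).

Select the steps $t<\tau-2$ at which $N_S$ reaches a new maximum, together with the steps $\tau-2$ and $\tau-1$. There are at most $m+2$ of them, and (26)–(27) give

$$\sum_{t\text{ selected}}\tfrac12\|w_t\|^2\ge k+\kappa. \tag{28}$$

For a fixed selection, (28) has probability at most $e^{-\beta(\lambda(k+\kappa)/2-o(1))}$.

It remains to show that the chain returns to $S$ quickly. For $x\in X$, the function $N$ is constant on the segment $(p,x]$. Lemma 5 with $u=0$ at slow speed, followed by Lemma 4(a), gives $Q(x,p)=0$. By Lemma 4(a) and compactness, for each $\epsilon>0$ there is $T$ such that $S$ is reached from every state within $T/\eta$ steps with probability at least $e^{-\beta\epsilon}$.

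Put $n=\lceil e^{2\beta\epsilon}\rceil\lceil T/\eta\rceil$. The chain avoids $S$ for $n$ steps with probability at most $\exp(-e^{\beta\epsilon})$. If it visits $S$ by time $n$ and $x_n\in E$, then (28) holds for some selection among the first $n$ steps. Starting from $\pi_\eta$, we conclude that

$$\pi_\eta(E)\le\exp(-e^{\beta\epsilon})+(n+1)^{m+2}e^{-\beta(\lambda(k+\kappa)/2-o(1))}.$$

Letting $\eta\to0$ and then $\epsilon\to0$ gives $\limsup\beta^{-1}\log\pi_\eta(E)\le-\lambda(k+\kappa)/2$. Thus (6) fails. ∎

## 4 Worked examples

**(a) Low-rank denoising.** Let $F(x)=\frac12\|x-Y\|^2$ and $R=\lambda\operatorname{rank}$, on a Frobenius ball centred at $0$ that contains $Y$. Minimizing $\Phi$ keeps the singular values of $Y$ above $\sqrt{2\lambda}$. By Theorem 1, SCOMID keeps those above $\sqrt\lambda$.

If all singular values equal $s$ and $\lambda<s^2<2\lambda$, the solution of (1) is $0$, whereas the iterates concentrate at the full-rank matrix $Y$. The ratio $\Phi(Y)/\min\Phi=2\lambda/s^2$ approaches $2$ as $s^2\downarrow\lambda$. This is the worst case when $U\ge0$, because then $\Phi(x^\circ)\le2W^*\le2\min\Phi$.

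**(b) Regularized logistic regression.** Let $F$ be the logistic loss on a ball centred at $0$, and let

$$r_\alpha(x)=\lambda\sum_j\frac{|x^j|}{\alpha+|x^j|}.$$

The case $\alpha=1$ is the regularizer tested in [9]. Each $r_\alpha$ is weakly convex, so SCOMID selects the global minimizers of $F+r_\alpha$. As $\alpha\downarrow0$, the penalties increase to $\lambda\|\cdot\|_0$, and these minimizers accumulate at minimizers of $F+\lambda\|\cdot\|_0$. Run directly with the limiting penalty, SCOMID selects minimizers of $F+\frac\lambda2\|\cdot\|_0$. The limits $\alpha\to0$ and $\eta\to0$ therefore need not commute.

**(c) A matrix that is not tight.** Let $D$ have three rows $(1,3)$, two rows $(0,1)$ and one row $(1,-3)$. Away from the origin, $N$ equals $3$, $4$ and $5$ on the lines spanned by $(3,-1)$, $(1,0)$ and $(3,1)$ respectively. Take $S=\{0\}$ and let $S'$ be the last line.

A nonzero point $s(3,1)$ is $S$-fixed exactly when

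$$s^2/2\ge1,\qquad 9s^2/5\ge2,\qquad 5s^2\ge5.$$

These conditions come from the second line, the first line and the origin. Up to sign, the only candidates in (24) are therefore $z'=\sqrt2\,(3,1)$ and $z=(3\sqrt2,0)$. Half the squared distance from $z$ to the first line is $9/10<4-3$, so $z$ is not $S$-fixed.

By the proof of Theorem 2, the half-price law fails on a disc centred at the origin. On a disc that satisfies (7) and avoids the origin, the same penalty has simple jumps, and the law holds.

## 5 Conclusions

With Gaussian noise matched to the mirror map, SCOMID gives full weight to a weakly convex regularizer and half weight to simple jumps. Doubling the discontinuous part restores the intended minimizers. For analysis sparsity in Euclidean geometry, tightness of $D$ decides exactly when this rule is valid for all problems. When $D$ is not tight, we have shown that an occupation exponent can strictly exceed its half-price value. Its exact value remains open, as does the case of a noise covariance that does not match the mirror map.
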